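# Mean Square Cost of Control over Power Constrained Fading Channels near the Stabilizability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the least quadratic cost of controlling an unstable linear plant over a Gaussian fading channel when the average power exceeds the stabilizability limit by a small amount $\delta$. The cost is of order $\delta^{3/2}\exp(\kappa/(m\sqrt\delta))$, where $m$ is the number of eigenvalues outside the unit circle and $\kappa$ is explicit. The lower bound holds for all causal encoders and decoders, and a linear code with covariance-dependent power attains it. The plant is any stabilizable LTI system with $m\ge1$ and i.i.d. disturbances of finite variance and entropy. The fading is i.i.d. or modulated by a finite Markov chain, has a finite fourth moment, and is known to the decoder. We assume that the instantaneous capacity has positive asymptotic variance, that no channel state lies exactly at the water level, and that a necessary outage condition holds. The encoder has output feedback and shares randomness with the decoder. For bounded disturbances and i.i.d. fading with a logarithmic moment condition, the same law holds without the feedback link.

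## I. Introduction

A wireless link in a feedback loop limits both which plants can be stabilized and how well they can be regulated. The first limitation has been studied extensively. Stabilizability conditions are known for digital channels [1], multiplicative channels [2] and additive white Gaussian noise (AWGN) channels [3], [4]. For general channels they can be expressed through the anytime capacity [5].

Xu, Xie and Xiao [6] considered a power constrained channel with both fading and additive noise, and allowed arbitrary causal codes. They gave a mean square threshold for scalar plants and bounds for vector plants, and asked what happens when the feedback link is noisy or absent. Later work treated two-dimensional plants over lossy channels [7], and Markov fading with a power level for each channel state [8]. The converses in [6] and [8] apply the power bound separately to every past history. An average constraint also permits rare bursts of power. Sahai and Xu [9] used such bursts to obtain anytime reliability at rates up to the Shannon capacity of an AWGN channel with erasures.

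Much less is known about performance. Let $\delta$ be the excess of the power over the level at which the Shannon capacity equals the instability of the plant. For a scalar Gaussian plant over an AWGN channel, the optimal cost is of order $1/\delta$ [10]. The rate-cost bound of Kostina and Hassibi [11] gives a lower bound of that order for vector plants. Error-dependent power control has been studied for packet transmission, for example in [12]. We know of no matching bounds on the cost over a fading channel under an average power constraint and unrestricted coding.

This paper proves that, under the assumptions of Section II and a necessary outage condition, the optimal cost is of order

$$\delta^{3/2}\exp\Big(\frac{\kappa}{m\sqrt\delta}\Big),\qquad \delta\downarrow0 .$$

Fading therefore replaces the pole $1/\delta$ by exponential growth, and the rate-cost bound is exponentially loose. Apart from constant factors, the plant enters only through the product and the number $m$ of its strictly unstable eigenvalues.

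Several ingredients have precedents. The entropy recursion follows [1], [4], [6], and the linear code is of Schalkwijk–Kailath type [13]. The scale $1/\sqrt\delta$ is that of the Berry–Gallager power-delay tradeoff [14]. The differential equation in Lemma 2 refines one from Brownian drift control [15], and corrections of a similar form occur for fronts with a cutoff [16]. The contribution here is a cost law sharp to a constant factor over all causal codes. Its proof requires an allocation rule for arbitrary vector plants that wastes only $O(\delta^{3/2})$ power.

Section II gives the model and the main analytic lemma. Section III treats strictly unstable systems. Section IV treats general systems and the removal of the feedback link. Section V evaluates examples, and Section VI concludes.

## II. Problem Formulation and Preliminaries

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+w_t \tag{1}$$

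with $(A,B)$ stabilizable and $\mathbb E|x_0|^2<\infty$. The $w_t$ are i.i.d. with zero mean, finite covariance $\Sigma_w$ and finite differential entropy, so that $\Sigma_w\succ0$. Let $\lambda_1,\dots,\lambda_m$, with $m\ge1$, be the eigenvalues of $A$ of modulus greater than one, counted with multiplicity. Put $h=2\sum_i\ln|\lambda_i|$.

The channel is

$$r_t=g_ts_t+n_t, \tag{2}$$

where the $n_t$ are i.i.d. standard Gaussian. Write $\gamma_t=g_t^2$ and assume $0<\mathbb E\gamma_t^2<\infty$.

The fading has a state $\theta_t$ in a finite set $\Theta$. Given $(\theta^t,g^{t-1})$, the law of $(g_t,\theta_{t+1})$ depends only on $\theta_t$. The chain $\theta_t$ is irreducible and stationary, with law $(\pi_\theta)$. We write $\mathbb E_\theta$ for expectation over one step $(\gamma,\theta^+)$ from state $\theta$. A single state gives the i.i.d. model of [6]. The choices $\theta_t=g_t$ and $\theta_t=g_{t-1}$ give finite-state Markov fading with current and delayed transmitter knowledge.

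The two ends share a random variable $\omega$. The fading process, $\omega$, $x_0$, $\{w_t\}$ and $\{n_t\}$ are independent. A *scheme* consists of arbitrary measurable maps

$$s_t=f_t(x^t,r^{t-1},g^{t-1},\theta^t,\omega),\qquad u_t=\tilde f_t(r^t,g^t,\theta^t,\omega).$$

We study

$$J(P)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{|x_t|^2+|u_t|^2\},$$

where the infimum is over schemes with $\mathbb Es_t^2\le P$ for every $t$. Our lower bounds use only the state cost and the time-averaged power. The results therefore also hold under a time-averaged power constraint, and for any positive definite state weight and positive semidefinite input weight.

Let $F_\theta(p)=\mathbb E_\theta\ln(1+\gamma p)$. The Shannon capacity is

$$C(P)=\max\Big\{\tfrac12\sum_\theta\pi_\theta F_\theta(p_\theta):\ p_\theta\ge0,\ \sum_\theta\pi_\theta p_\theta\le P\Big\}.$$

It is attained by the water-filling powers $p_\theta(\ell)=\arg\min_{p\ge0}\{p-\ell F_\theta(p)\}$, where $\ell=1/(2C'(P))$. Since $F_\theta'(p)\le1/p$, we have $p_\theta(\ell)\le\ell$. Define $P^*$ by $2C(P^*)=h$, let $\nu$ be the corresponding level, and put

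$$V=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t<T}\tfrac12\ln\big(1+\gamma_tp_{\theta_t}(\nu)\big).$$

**Assumption 1.** $V>0$, and $\nu\,\mathbb E_\theta\gamma\ne1$ for every $\theta$.

For i.i.d. fading this says only that $|g_t|$ is not constant. The second condition makes each $p_\theta(\ell)$ either identically zero or positive and smooth near $\nu$. Define

$$\kappa=\pi V\sqrt{\frac{2|C''(P^*)|}{C'(P^*)^3}} . \tag{3}$$

With $\sigma^2=4V$ and $b=4C'(P^*)^3/|C''(P^*)|$, this reads $\kappa=\pi\sigma^2/\sqrt{2b}$.

The outage matrix is $\Pi_0(\theta,\tilde\theta)=\Pr_\theta\{\gamma=0,\ \theta^+=\tilde\theta\}$. We write $\rho(\cdot)$ for spectral radius and $H$ for differential entropy. The letters $K$ and $c$ denote positive constants that may change from line to line. The notation $f\asymp g$ means that $f/g$ stays between two positive constants, which depend on the plant and the channel.

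**Lemma 1.**

(a) [17] A random vector $X\in\mathbb R^m$ satisfies $\mathbb E|X|^2\ge\frac m{2\pi e}e^{2H(X|Y)/m}$ for any $Y$.

(b) Let $\Sigma\succ0$ have eigenvalues $\mu_1\ge\dots\ge\mu_m$, and let an invertible $A$ have squared singular values $e^{a_1}\ge\dots\ge e^{a_m}$. Then $\operatorname{tr}(A\Sigma A^\top)^\beta\le\sum_ie^{\beta a_i}\mu_i^\beta$ for every real $\beta$.

Part (b) is Horn's log-majorization of the singular values of a product [18, Sec. 3.3], combined with the convexity of $t\mapsto e^{\beta t}$.

The next lemma supplies potential functions for both directions of the proof. For $\Phi:\mathbb R\times\Theta\to\mathbb R$, define

$$R_\Phi(q,\theta,p)=p+\mathbb E_\theta\Phi\big(q+h-\ln(1+\gamma p),\theta^+\big)-\Phi(q,\theta).$$

For $L>0$, put $\varepsilon=\pi\sigma^2/(bL)$ and

$$P_L=P^*+\kappa^2/L^2=P^*+b\varepsilon^2/2 .$$

**Lemma 2.** Under Assumption 1 there is a constant $K_0$ with the following property. For each sufficiently small $\eta>0$ there is $d$ such that, for all large $L$, there exist functions $\Phi_+,\Phi_-$ and an increasing function $y(q)$ satisfying

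$$\nu/2\le\partial_q\Phi_\pm\le2\nu,\qquad|\Phi_\pm(q,\theta)-\Phi_\pm(q,\tilde\theta)|\le K_0$$

and, with $\psi=(\varepsilon^2+y^2)^{1/2}$:

(i) $R_{\Phi_+}(q,\theta,p)\ge P_L-\mathbf 1\{q>L-d\}$ for all $q\ge0$ and $p\ge0$.

(ii) $R_{\Phi_-}\big(q,\theta,p_\theta(\nu+y(q))\big)\le P_L-\psi(q)^4$ for all real $q$.

(iii) $\psi\le\eta$ and $y'\le K_0\psi^2$. Moreover $y(0)=-\eta/4$, and $y(q_1)=\eta/4$ at a point with $|q_1-L|\le d$.

*Proof.* All implied constants in this proof are independent of $q$, of small $\eta$, and of $\varepsilon\le\eta/4$.

*Step 1: averaging over the channel state.* For a function $f$ on $\Theta$, let $\bar f=\sum_\theta\pi_\theta f(\theta)$. Let $\mathcal Pf$ be the unique solution $\phi$ of

$$\phi(\theta)-\mathbb E_\theta\phi(\theta^+)=f(\theta)-\bar f,\qquad\bar\phi=0 .$$

For small $y$, put $\xi=h-\ln(1+\gamma p_\theta(\nu+y))$. Define successively, with $\phi_j=\mathcal PM_j$,

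$$\begin{aligned}
M_0(\theta,y)&=p_\theta(\nu+y)+(\nu+y)\mathbb E_\theta\xi,\\
M_1(\theta,y)&=\mathbb E_\theta\{\xi^2/2+\xi\,\partial_y\phi_0(\theta^+,y)\},\\
M_2(\theta,y)&=\mathbb E_\theta\{\xi^3/6+\xi^2\partial_y\phi_0(\theta^+,y)/2+\xi\,\phi_1(\theta^+,y)\}.
\end{aligned}$$

These functions are smooth in $y$. The envelope theorem gives $\partial_yM_0=\mathbb E_\theta\xi$. Hence $\chi=\partial_y\phi_0$ satisfies

$$\mathbb E_\theta\{\xi+\chi(\theta^+,y)\}-\chi(\theta,y)=\bar M_0'(y). \tag{4}$$

Since $\bar M_0(y)=\min_P\{P+(\nu+y)(h-2C(P))\}$, its value and first two derivatives at zero are $P^*$, $0$ and $-b$.

At $y=0$, (4) shows that $\xi+\chi(\theta^+)-\chi(\theta)$ is a martingale increment. Its stationary variance is therefore the asymptotic variance $\sigma^2$ of $\sum_t\xi_t$. It also equals $\mathbb E\xi^2+2\mathbb E\xi\chi(\theta^+)=2\bar M_1(0)$. Thus, for some constants $b_0,b_1,b_2$,

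$$\begin{gathered}
\bar M_0=P^*-\tfrac b2y^2+b_0y^3+O(y^4),\\
\bar M_1=\tfrac{\sigma^2}2+b_1y+O(y^2),\qquad\bar M_2=b_2+O(|y|).
\end{gathered} \tag{5}$$

*Step 2: a differential equation.* Put $k=b/\sigma^2$, $z=\psi^2/\eta^2$ and

$$G(y)=k\psi^2-\frac{2y}{\sigma^2}\big[b_0y^2+(b_1k+2b_2k^2)\psi^2\big].$$

Let $S$ be either $S_-(z)=-z$ or $S_+(z)=z-2z^2$, and solve

$$y'=G(y)\,(1+S(z)),\qquad y(0)=-\eta/4 . \tag{6}$$

The function $y$ in the statement is the solution for $S_-$. In both cases the right side is positive for $z<1$ and vanishes at $z=1$. So the solution exists on $\mathbb R$, increases, and has $\psi<\eta$.

The $j$th derivative in $y$ of the right side is $O(\psi^{2-j})$ for $j\le2$. Consequently

$$|y^{(j)}|\le K\psi^{j+1}\quad(j=1,2,3),\qquad\psi(q+s)\le\psi(q)e^{K\eta|s|}. \tag{7}$$

For $|y|\le\eta/4$ we have $z\le1/8$. There the reciprocal of the right side of (6) equals $1/(k\psi^2)$, plus an odd function of $y$, plus $O(\eta^{-2})$. The odd part integrates to zero, so $y$ reaches $\eta/4$ at

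$$q_1=\frac2{k\varepsilon}\arctan\frac\eta{4\varepsilon}+O(1/\eta)=L+O(1/\eta).$$

This proves (iii) for both choices of $S$.

*Step 3: the potentials.* For each choice of $S$, define

$$\Phi(q,\theta)=\nu q+\int_0^qy+\phi_0(\theta,y)+y'\phi_1(\theta,y)+y''\phi_2(\theta,y).$$

Then $\partial_q\Phi=\nu+y+O(\psi^2)$, and the stated bounds on $\Phi_\pm$ follow.

Let $p^\circ=p_\theta(\nu+y(q))$, and expand $\Phi(q+\xi,\theta^+)$ about $q$. Expand the integral to third order and the last three terms to orders two, one and zero. By (7), the remainders and the terms containing $(y')^2$ are $O(\psi^4e^{|\xi|})$. Since $\mathbb E_\theta e^{|\xi|}\le K$, the definitions of the $\phi_j$ give

$$R_\Phi(q,\theta,p^\circ)=\bar M_0(y)+\bar M_1(y)y'+\bar M_2(y)y''+O(\psi^4).$$

We have $|S|\le z$, $|dS/dy|\le Kz/\psi$ and $\psi^3z\le\psi^4/\eta$. So, up to errors $O(\psi^4/\eta)$, equation (6) gives

$$y'=G+k\psi^2S,\qquad yy'=ky\psi^2,\qquad y''=2k^2y\psi^2 .$$

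Substitute these and (5). The cubic terms cancel by the choice of $G$, leaving

$$R_\Phi(q,\theta,p^\circ)=P_L+\tfrac b2\psi^2S(z)+O(\psi^4/\eta). \tag{8}$$

For $S_-$ the middle term is $-b\psi^4/(2\eta^2)$, which proves (ii) for small $\eta$.

*Step 4: arbitrary powers.* Since $\partial_pR_\Phi\ge1-2\nu/p$, it suffices to consider $p\le2\nu$. On this interval $p-(\nu+y)F_\theta(p)$ exceeds its minimum by at least $c(p-p^\circ)^2$, because it is either strongly convex or equal to $p$. By (7),

$$|\partial_q\Phi(q+s,\theta^+)-\nu-y(q)|\le K\psi(q)^2e^{|s|}.$$

Changing $p^\circ$ to $p$ moves the argument of $\Phi$ by at most $\gamma|p-p^\circ|$, within a range where $e^{|s|}\le K(1+\gamma)$. As $\mathbb E\gamma^2<\infty$,

$$R_\Phi(q,\theta,p)-R_\Phi(q,\theta,p^\circ)\ge c(p-p^\circ)^2-K\psi^2|p-p^\circ|\ge-K\psi^4 .$$

For $S_+$ and $0\le q\le q_1$, the middle term of (8) is at least $b\psi^4/(4\eta^2)$, which dominates both errors. For every other $q$ we have $R_\Phi\ge P_L-K\eta^2\ge P_L-1$. This proves (i). ∎

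**Remark 1.** Lemma 2 says that confining a backlog to an interval of length $L$ costs excess power $\kappa^2/L^2+O(L^{-3})$. Without the cancellation of the cubic terms, the length would be determined only to within $O(\ln L)$, and the factor $\delta^{3/2}$ below would be lost.

## III. Strictly Unstable Systems

We begin with the case in which all eigenvalues of $A$ lie outside the unit circle, so that $x_t\in\mathbb R^m$. Repeated and complex eigenvalues and Jordan blocks are allowed.

**Theorem 1.** Let all eigenvalues of $A$ have modulus greater than one, and let Assumption 1 hold. Then $J(P)<\infty$ if and only if $P>P^*$ and

$$\rho(A)^2\rho(\Pi_0)<1 . \tag{9}$$

When (9) holds,

$$J(P^*+\delta)\asymp\delta^{3/2}\exp\Big(\frac\kappa{m\sqrt\delta}\Big)\qquad\text{as }\delta\downarrow0. \tag{10}$$

### A. Proof of Necessity

Along each fading path, the controller's uncertainty dominates a queue. The plant feeds this queue and the channel serves it. The disturbance prevents unused service from being stored, and the state variance is at least exponential in the queue length.

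Take any scheme with finite cost and finite $\mathbb Es_t^2$. Fix $\omega$ and the fading path, and compute entropies under the resulting conditional law. Let $p_t$ be the conditional second moment of $s_t$. For $t\ge1$ put

$$E_t=2H(x_t|r^{t-1})-2H(w_0).$$

By causality and independence, $p_t$ and $E_t$ are functions of $\mathcal G_t=(\omega,\theta^t,g^{t-1})$ only.

*1) Communication update.* Since $n_t$ is independent of $(s_t,x_t,r^{t-1})$,

$$H(x_t|r^{t-1})-H(x_t|r^t)\le H(r_t)-H(n_t)\le\tfrac12\ln(1+\gamma_tp_t).$$

*2) Dynamics update.* The input $u_t$ is a function of $r^t$, and $w_t$ is independent of $(x_t,r^t)$. Conditioning further on $w_t$, or on $x_t$, gives

$$H(x_{t+1}|r^t)\ge\max\{H(x_t|r^t)+h/2,\ H(w_0)\}.$$

It follows by induction that $E_t\ge Q_t$, where

$$Q_1=0,\qquad Q_{t+1}=\max\{Q_t+h-\ln(1+\gamma_tp_t),\,0\}.$$

By Lemma 1(a),

$$\mathbb E|x_t|^2\ge c\,\mathbb Ee^{Q_t/m}. \tag{11}$$

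*3) Proof of necessity.* Fix an admissible $\eta$. Since $\Phi_+$ is increasing in $q$, Lemma 2(i) gives

$$p_t+\mathbb E\{\Phi_+(Q_{t+1},\theta_{t+1})|\mathcal G_t\}-\Phi_+(Q_t,\theta_t)\ge P_L-e^{(Q_t-L+d)/m}.$$

Take expectations and sum over $t$. Finite cost implies $\mathbb E|x_T|^2=O(T)$. By (11) and Jensen's inequality, $\mathbb EQ_T=O(\ln T)$, so the telescoped term is $o(T)$. Hence there is a constant $K_1$ such that every such scheme satisfies, for all large $L$,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{s_t^2+K_1e^{-L/m}|x_t|^2\}\ge P^*+\frac{\kappa^2}{L^2}. \tag{12}$$

If the power is at most $P^*+\delta$, take $L=\kappa/\sqrt\delta-1$. Then $\kappa^2/L^2-\delta\ge2\delta^{3/2}/\kappa$, which gives the lower bound in (10). If the power is at most $P^*$, letting $L\to\infty$ contradicts finite cost.

Finally, suppose $g_{t-j}=\dots=g_{t-1}=0$. Then, given the fading, the inputs $u^{t-1}$ are independent of $w_{t-1-j},\dots,w_{t-1}$. This event has probability at least $c\,\rho(\Pi_0)^j$. Therefore

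$$\mathbb E|x_t|^2\ge c\sum_{j<t}\rho(\Pi_0)^j\operatorname{tr}\big(A^j\Sigma_w(A^j)^\top\big)\ge c\sum_{j<t}\big(\rho(A)^2\rho(\Pi_0)\big)^j ,$$

and (9) is necessary.

### B. Proof of Sufficiency

The encoder sends the estimation error in its most uncertain direction. It adjusts the water level according to the log-determinant of the error covariance. If the largest eigenvalue passes a ceiling, it switches to a fixed high power.

*1) Encoder/decoder design.* Since $A^{-1}$ is stable, we may choose coordinates in which the squared singular values $e^{a_i}$ of $A$ all exceed one. Then $\sum_ia_i=h$ and $a:=\min_ia_i>0$. Rescale so that $\Sigma_w\preceq I$ and $\mathbb Ex_0x_0^\top\preceq I$.

Both ends keep an estimate $\hat x_t$, with $\hat x_0=0$, and a matrix $\Sigma_t\succeq I$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\Sigma_t$, and let $v$ be a measurably chosen unit eigenvector for $\mu_1$. Fix $\Gamma$ with $A+B\Gamma$ stable. With $e_t=x_t-\hat x_t$ and a power $p_t$ specified below, set

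$$\begin{aligned}
s_t&=\sqrt{p_t/\mu_1}\;v^\top e_t,\qquad u_t=\Gamma\hat x_t,\\
\hat x_{t+1}&=A\Big(\hat x_t+\frac{g_t\sqrt{p_t\mu_1}}{1+\gamma_tp_t}\,v\,r_t\Big)+Bu_t,\\
\Sigma_{t+1}&=A\tilde\Sigma_tA^\top+I,\qquad\tilde\Sigma_t=\Sigma_t-\frac{\gamma_tp_t\mu_1}{1+\gamma_tp_t}vv^\top .
\end{aligned} \tag{13}$$

Thus $\tilde\Sigma_t$ is $\Sigma_t$ with $\mu_1$ divided by $1+\gamma_tp_t$.

The power will depend only on $(\Sigma_t,\theta_t)$. Given the fading and $\omega$, the error therefore obeys a linear recursion with fixed coefficients. Its second-moment update is monotone and maps $\Sigma_t$ to $A\tilde\Sigma_tA^\top+\Sigma_w$. By induction,

$$\mathbb E\{e_te_t^\top|\mathcal G_t\}\preceq\Sigma_t,\qquad\mathbb E\{s_t^2|\mathcal G_t\}\le p_t . \tag{14}$$

We also record that

$$\frac{A\Sigma_tA^\top}{1+\gamma_tp_t}\preceq\Sigma_{t+1}\preceq2A\Sigma_tA^\top . \tag{15}$$

Take $y$, $\psi$ and $\Phi_-$ from Lemma 2. For a constant $D>0$, put

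$$q=\ln\det\Sigma-D,\qquad\Lambda=e^{(L+2D)/m},$$

and use the power

$$p=\begin{cases}p_\theta(\nu+y(q)),&\mu_1\le\Lambda,\\ \hat p,&\mu_1>\Lambda.\end{cases} \tag{16}$$

The parameters are chosen in the order $\hat p,\eta,D,L$. The pair $(\Sigma_t,\theta_t)$ is a Markov chain. We write $\Delta f$ for the conditional expected one-step change of a function $f$ of this pair.

*2) Drift estimates.* The first estimate shows that a fixed high power brings the largest eigenvalue down.

**Lemma 3.** Under (9) there are $\hat p\ge2\nu$ and a function $U(\Sigma,\theta)$ with $\mu_1\le U\le K\mu_1$ such that $\Delta U\le-\mu_1/2+K$ whenever power $\hat p$ is used.

*Proof.* Choose $\tau$ with $\rho(\Pi_0)<\tau<\rho(A)^{-2}$. From any state, a run of $j$ zero gains has probability at most $K\tau^j$. If fewer than $m$ of $T$ gains are nonzero, the zeros form at most $m$ runs. This event therefore has probability at most $KT^m\tau^T$.

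Fix $T$ large, and then $\gamma_*>0$ small, so that from every state

$$\Pr\{\text{fewer than }m\text{ of the first }T\text{ slots have }\gamma_t\ge\gamma_*\}\le\frac1{4\|A^T\|^2}.$$

On every path, $\mu_1(\Sigma_T)\le\|A^T\|^2\mu_1(\Sigma_0)+K$. So this event contributes at most $\mu_1(\Sigma_0)/4+K$ to $\mathbb E\mu_1(\Sigma_T)$.

Now use the constant power $\hat p$, and define

$$\ell_0=\frac{\mu_1(\Sigma_0)}{1+\gamma_*\hat p},\qquad\ell_{t+1}=\|A\|^2\ell_t+1 .$$

We have $\mu_i(\Sigma_{t+1})\le\|A\|^2\mu_i(\tilde\Sigma_t)+1$ for each $i$. Hence $\mu_1(\Sigma_t)\le(1+\gamma_*\hat p)\ell_t$, and the number of eigenvalues of $\Sigma_t$ not exceeding $\ell_t$ never decreases. A slot with $\gamma_t\ge\gamma_*$ increases this number unless it is already $m$.

If there are $m$ such slots, then $\mu_1(\Sigma_T)\le\ell_T$. For large $\hat p$, this is at most $\mu_1(\Sigma_0)/4+K$. Thus $\mathbb E\mu_1(\Sigma_T)\le\mu_1(\Sigma_0)/2+K$. Take $U(\Sigma_0,\theta_0)=\sum_{t<T}\mathbb E\mu_1(\Sigma_t)$, computed under constant power $\hat p$. ∎

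The second estimate controls both extreme eigenvalues by the slack $\psi^4$ in Lemma 2(ii). Put $\alpha=\eta^2$, and for $\beta=\pm\alpha$ define

$$Z_\beta=\operatorname{tr}\Sigma^\beta+\beta\mu_1^\beta\chi(\theta,y(q)),\qquad X_\beta=\max(\mu_1^\beta,\mu_m^\beta).$$

For small $\eta$ we have $X_\beta/2\le Z_\beta\le2mX_\beta$.

**Lemma 4.** For sufficiently small $\eta$ there are $c$ and $K$, independent of $D$ and of large $L$, such that under (16)

$$\begin{aligned}
\Lambda^{-\alpha}\Delta Z_\alpha&\le-c(\mu_1/\Lambda)^\alpha+Ke^{-\alpha D/m}\psi(q)^4,\\
\Delta Z_{-\alpha}&\le-c\mu_m^{-\alpha}+Ke^{-\alpha D/m}\psi(q)^4 .
\end{aligned}$$

*Proof.* Until $\eta$ is fixed below, constants are also independent of $\eta$.

The eigenvalues $\tilde\mu_i$ of $\tilde\Sigma$ satisfy $\tilde\mu_i\le\mu_1$ and $\tilde\mu_m\le\mu_m$. For either sign of $\beta$, the function $t\mapsto(e^{\beta a_i}-1)t^\beta$ is increasing. Hence

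$$\sum_i(e^{\beta a_i}-1)\tilde\mu_i^\beta\le(\beta h+K\alpha^2)\mu_1^\beta-\frac{\alpha a}2|\mu_1^\beta-\mu_m^\beta| .$$

Also,

$$\mathbb E_\theta\operatorname{tr}\tilde\Sigma^\beta-\operatorname{tr}\Sigma^\beta=\mu_1^\beta\big(\mathbb E_\theta(1+\gamma p)^{-\beta}-1\big)\le\mu_1^\beta\big(-\beta F_\theta(p)+K\alpha^2\big).$$

By Lemma 1(b), the sum of these two bounds is an upper bound for $\mathbb E_\theta\operatorname{tr}(A\tilde\Sigma A^\top)^\beta-\operatorname{tr}\Sigma^\beta$. Adding $I$ to $A\tilde\Sigma A^\top$ raises this trace by at most $m$ if $\beta>0$, and lowers it if $\beta<0$.

By (15), both $\ln\mu_1$ and $q$ change by at most $K+\ln(1+\gamma\hat p)$ in one step. Since $y'\le K_0\eta^2$, the second term of $Z_\beta$ has drift

$$\beta\mu_1^\beta\big(\mathbb E_\theta\chi(\theta^+,y)-\chi(\theta,y)\big)+O(\alpha\eta^2\mu_1^\beta).$$

Combining these estimates with (4) and (5) yields

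$$\Delta Z_\beta\le\mu_1^\beta(-\beta by+K\alpha\eta^2)-\frac{\alpha a}2|\mu_1^\beta-\mu_m^\beta|+N_\beta, \tag{17}$$

where $N_\alpha=m$ and $N_{-\alpha}=K\Lambda^{-\alpha}$. This includes the case $\mu_1>\Lambda$. There the higher power only helps if $\beta>0$, and it adds at most $K\mu_1^{-\alpha}\le K\Lambda^{-\alpha}$ if $\beta<0$.

Fix $\eta$ small and consider three cases.

- If $(\mu_1/\mu_m)^\alpha\ge2$, the first term of (17) is at most $K\alpha\eta X_\beta$ and the second is at most $-\alpha aX_\beta/4$. Their sum is at most $-cX_\beta$.
- If $(\mu_1/\mu_m)^\alpha<2$ and $\beta y\ge\alpha\eta/4$, the first term is at most $-\alpha b\eta X_\beta/16$.
- Otherwise, the first two terms sum to at most $KX_\beta$, and $X_\beta\le2e^{\beta(q+D)/m}$. In this case $q<q_1$ if $\beta>0$, and $q>0$ if $\beta<0$.

Lemma 2(iii) gives $|(1/\psi)'|\le K_0$, and so $1/\psi(q)\le4/\eta+K_0\min(|q|,|q-q_1|)$. It follows that

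$$e^{-\alpha|q|/m}+e^{-\alpha|q-q_1|/m}\le K\psi(q)^4 .$$

In the third case, therefore, $\Lambda^{-\alpha}X_\alpha$ (for $\beta>0$) or $X_{-\alpha}$ (for $\beta<0$) is at most $Ke^{-\alpha D/m}\psi^4$. Since $\psi\ge\varepsilon=c/L$, the same bound always holds for $\Lambda^{-\alpha}N_\alpha$ and $N_{-\alpha}$. ∎

*3) Proof of sufficiency.* The next value of $q$ is

$$q+h-\ln(1+\gamma p)+\ln\det\big(I+(A\tilde\Sigma A^\top)^{-1}\big).$$

The last term lies between $0$ and $m(1+\gamma\hat p)/\mu_m$, so its mean is at most $K\mu_m^{-\alpha}$. Switching to $\hat p$ lowers the other terms and costs at most $\hat p\,\mathbf 1\{\mu_1>\Lambda\}$ in power. Lemma 2(ii) and the bounds on $\partial_q\Phi_-$ thus give

$$p+\Delta\Phi_-\le P_L-\psi^4+K\mu_m^{-\alpha}+K(\mu_1/\Lambda)^\alpha .$$

When $\mu_1\le\Lambda$ we have $\Delta U\le K\mu_1$, and otherwise Lemma 3 applies. So for large $L$,

$$4\Delta U/\Lambda\le-\mu_1/\Lambda+K(\mu_1/\Lambda)^\alpha .$$

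Define

$$\mathcal V=\Phi_-+K_2\big(\Lambda^{-\alpha}Z_\alpha+Z_{-\alpha}\big)+4U/\Lambda .$$

Choose $K_2$ so that the negative terms in Lemma 4 absorb the terms in $\mu_m^{-\alpha}$ and $(\mu_1/\Lambda)^\alpha$ above. Then choose $D$ so that the positive terms from Lemma 4 contribute at most $\psi^4$. Neither choice depends on $L$. We obtain

$$p+\mu_1/\Lambda+\Delta\mathcal V\le P_L . \tag{18}$$

For fixed $L$, the function $\mathcal V$ is bounded below and is at most a multiple of $\mu_1$. So (18) is a geometric drift inequality, and $\mathbb E\mathcal V$ stays bounded in time when $\Sigma_0=I$.

To meet the power constraint at every time, we randomize the start. Consider a fictitious copy of the chain, started from $\Sigma=I$ with stationary $\theta$ and stopped at a time uniform on $\{0,\dots,N-1\}$. Use $\omega$ to draw $\Sigma_0$ from the law of its final matrix, conditioned on its final channel state being $\theta_0$. Expectations in the real chain are then averages over $N$ consecutive times of the fictitious one. Summing (18) over these times, with $N$ large, gives

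$$\mathbb E\{p_t+\mu_1(\Sigma_t)/\Lambda\}\le P_L+L^{-3}\qquad\text{for every }t .$$

The closed loop is $x_{t+1}=(A+B\Gamma)x_t-B\Gamma e_t+w_t$, with $A+B\Gamma$ stable. By (14), its cost up to time $T$ is at most $K\sum_{t<T}\mathbb E\mu_1(\Sigma_t)$. Hence, with $K$ and $c_1>0$ independent of $L$,

$$\begin{gathered}
\sup_t\mathbb Es_t^2\le P_L+KL^{-3},\\
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{s_t^2+c_1e^{-L/m}(|x_t|^2+|u_t|^2)\}\le P_L+KL^{-3}.
\end{gathered} \tag{19}$$

Now apply the converse (12) to this same scheme, with $L+d_1$ in place of $L$. Choose the constant $d_1\ge0$ so that $K_1e^{-d_1/m}\le c_1/2$. Subtracting from (19) shows that the cost $J_L$ of the scheme satisfies

$$\tfrac12c_1e^{-L/m}J_L\le P_L-P_{L+d_1}+KL^{-3}=O(L^{-3}).$$

Finally, take $L=\kappa/\sqrt\delta+d_2$, with a constant $d_2$ large enough that $P_L+KL^{-3}\le P^*+\delta$. The scheme is then admissible, and $J_L=O(L^{-3}e^{L/m})$ is the upper bound in (10). Finiteness for all $P>P^*$ follows by monotonicity. ∎

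**Remark 2.** For a scalar plant and i.i.d. fading, [6] gives the condition $\lambda^2\mathbb E\{1/(1+\gamma P)\}<1$. Step (g) of its converse requires the power bound to hold conditionally on the past, which $\mathbb Es_t^2\le P$ does not imply. This accounts for the lower threshold $P^*$ here.

The disturbance is not the cause of the difference. Our construction keeps $\mathbb E|x_t|^2$ bounded also when $w_t=0$. Applying it to $(\zeta A,\zeta B)$ with $\zeta$ slightly above one then gives $\mathbb E|x_t|^2\to0$ whenever $P>P^*$ and (9) holds.

## IV. General Systems

Stable modes need no communication, and modes on the unit circle need only a vanishing fraction of the slots. Neither kind changes the law.

**Theorem 2.** Under Assumption 1, the conclusions of Theorem 1 hold for every stabilizable pair $(A,B)$ with $m\ge1$ eigenvalues outside the unit circle.

*Proof.* Write $A=\operatorname{diag}(A_u,A_c,A_s)$, with eigenvalues outside, on and inside the unit circle. The disturbance of the first block has finite entropy, and the necessity proof applies to that block unchanged.

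For sufficiency, estimate the stable block in open loop, which gives bounded error. Use $\omega$ to reserve each slot independently, with probability $L^{-3}$, for the block $A_c$. In a reserved slot, that block uses the code (13) with power one and the block $A_u$ uses power zero. In the other slots, $A_u$ uses (16) and $A_c$ uses power zero. The controller applies a fixed stabilizing gain to the full estimate.

In a reserved slot, (15) gives $1+\Delta\mathcal V\le K(1+\mu_1/\Lambda)$. After averaging over the reservation, (18) therefore holds with $\mu_1/(2\Lambda)$ on the left and $P_L+KL^{-3}$ on the right, where $p$ is now the mean total power.

Let $m_c$ be the dimension of $A_c$. Rescale its real Jordan form so that $\|A_c\|^2\le1+L^{-4}$ and its disturbance and initial second moments are at most $I$. The change of coordinates and its inverse have norms polynomial in $L$. The trace $\tau_t$ of the matrix kept for this block satisfies

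$$\tau_{t+1}\le(1+L^{-4})\Big(1-\frac{\mathbf 1\{t\text{ reserved}\}\,\gamma_t}{m_c(1+\gamma_t)}\Big)\tau_t+m_c,\qquad\tau_0=m_c .$$

By irreducibility, from any state the next $|\Theta|$ slots contain a reserved slot with $\gamma_t\ge c$ with probability at least $cL^{-3}$. So, for large $L$,

$$\mathbb E\tau_{t+|\Theta|}\le(1-cL^{-3})\mathbb E\tau_t+K,$$

and $\sup_t\mathbb E\tau_t=O(L^3)$. The two extra blocks thus add only a polynomial in $L$ to the cost. After multiplication by $e^{-L/m}$ this is $O(L^{-3})$. Hence (19) holds, and the proof ends as before. ∎

We next turn to the question raised at the end of [6]. Signaling through the plant is an idea of Sahai and Mitter [5]. What must be checked is that it can be done with only $O(L^{-3})$ extra power.

**Theorem 3.** In the setting of Theorem 2, suppose that $|w_t|\le\bar w$ almost surely and that the fading is i.i.d. ($|\Theta|=1$) with $\mathbb E\{(\ln|g_t|)^4;\,g_t\ne0\}<\infty$. Then the conclusions of Theorem 1 remain true for encoders of the form $s_t=f_t(x^t,\omega)$, which have no feedback link.

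*Proof.* Only the upper bound needs proof. Put $\zeta=1+L^{-3}$. Partition $[0,\infty)$ into $\{0\}$ and the cells $[\zeta^i,\zeta^{i+1})$, $i\in\mathbb Z$. Let $i_t$ label the cell of $|g_t|$. From $i_t$ and $\omega$, draw $\tilde g_t$ with the conditional law of $|g_t|$ given that cell. The $\tilde g_t$ are i.i.d. with exactly the law of $|g_t|$, and $\tilde g_t\le\zeta|g_t|$.

Run the scheme of Theorem 2 with the gains $\tilde g_t$, and transmit $\zeta^2$ times its symbol $s_t$. The controller computes $\tilde g_tr_t/(\zeta^2g_t)$, taken as zero if $g_t=0$. It rounds this number randomly and without bias to an adjacent multiple $j_tL^{-2}$ of $L^{-2}$. Then

$$j_tL^{-2}=\tilde g_ts_t+\tilde n_t .$$

Given the past and the gains, $\tilde n_t$ has mean zero and variance at most $\zeta^{-2}+L^{-4}\le1$. These are the only properties of the channel noise used in (14). So (14) holds with $j_tL^{-2}$ as the channel output, conditionally on the gains, the reservations and $\Sigma_0$.

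It remains to convey $(i_t,j_t)$ to the encoder. Encode the pair injectively as an integer $z_t$ with

$$0\le z_t\le K(1+|i_t|)^2(1+|j_t|),$$

reading $|i_t|$ as zero for the cell $\{0\}$. To do so, put a prefix-free code for the cell in the low binary digits and $j_t$ in the remaining digits. The moment assumptions make $\sup_t\mathbb Ez_t^2$ at most polynomial in $L$.

Choose $u^\circ$ with $|Bu^\circ|=1$, and apply $u_t=\Gamma\hat x_t+3\bar wz_tu^\circ$. By induction the encoder knows $\hat x_t$. At time $t+1$ it computes

$$x_{t+1}-Ax_t-B\Gamma\hat x_t=3\bar wz_tBu^\circ+w_t$$

and recovers $z_t$ without error. Both ends include the added input in $\hat x_{t+1}$, so the estimation error is unaffected.

The power is multiplied by $\zeta^4=1+O(L^{-3})$, and the bound on the cost gains a term polynomial in $L$. Hence (19) holds again. ∎

## V. Numerical Illustrations

The numbers below are evaluations of (3), not simulations.

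### A. Scalar Systems

Let the $g_t$ be i.i.d., equal to $0$ with probability $\epsilon\in(0,1)$ and to $1$ otherwise. Then

$$1+P^*=e^{h/(1-\epsilon)},\qquad\kappa=\pi\epsilon\,\ln^2(1+P^*)\sqrt{(1+P^*)/2}.$$

Take $\lambda^2=3/2$ and $\epsilon=1/2$, so that (9) holds. The condition of [6] requires $P>2$, whereas $P^*=1.25$ and $\kappa\approx1.096$. At $\delta=10^{-3}$, the right side of (10) is about $3.5\times10^{10}$, while $1/\delta=10^3$.

Next let $g_t=\theta_t$ be a symmetric on-off Markov chain that keeps its state with probability $\tau\in(0,2/3)$. For the same plant, $P^*=0.625$ and $\kappa\approx0.775\,\tau/(1-\tau)$. In this range, channel memory leaves the threshold unchanged and rescales the exponent of the cost.

### B. Vector Systems

Over the same i.i.d. channel, take two modes with $\lambda_1^2=5/4$ and $\lambda_2^2=6/5$. The product is again $3/2$, so $P^*$ and $\kappa$ are unchanged. The cost is now of order $\delta^{3/2}e^{\kappa/(2\sqrt\delta)}$, with $\kappa/2\approx0.548$. The exponent is halved because the uncertainty accumulated during poor fading is spread over two directions.

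## VI. Conclusion

Under Assumption 1 and the necessary condition (9), the optimal cost of control over a power constrained fading channel is of order $\delta^{3/2}\exp(\kappa/(m\sqrt\delta))$ near the stabilizability limit. A linear code with covariance-dependent power is within a constant factor of the best causal scheme. Under the additional hypotheses of Theorem 3, it needs no feedback link.

The constant factor itself is not determined here. The cost without a feedback link under unbounded disturbances, and the cost when the decoder does not know the gain, also remain to be found.

## References

[1] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[2] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, 2005.

[3] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, 2007.

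[4] J. S. Freudenberg, R. H. Middleton and V. Solo, "Stabilization and disturbance attenuation over a Gaussian communication channel," *IEEE Trans. Autom. Control*, 2010.

[5] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

[6] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784.

[7] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999.

[8] L. Su, V. Gupta and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024.

[9] A. Sahai and Q. Xu, "The anytime reliability of the AWGN+erasure channel with feedback," *Proc. Allerton Conf.*, 2004.

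[10] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[11] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

[12] F. Zhang, V. K. N. Lau and L. Shi, "Networked control systems over correlated wireless fading channels," arXiv:1606.07605.

[13] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, 1966.

[14] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[15] B. Ata, J. M. Harrison and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, 2005.

[16] E. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, 1997.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

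[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.
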